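# Missed mutations in k-mer sketches: a sharp density threshold at 2/k for context-free selection, and a sparser rule for single substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequence sketches, including FracMinHash, keep exactly those $k$-mers that lie in a prescribed set. Such a sketch can stay unchanged when the sequence mutates. Rahman Hera, Pierce-Ward and Koslicki computed the likelihood of this corner case for FracMinHash. We ask how small it can be made by any prescribed set of the same density, when $k$ is large. For uniformly random sequences we prove a sharp threshold. At density $(2-\varepsilon)/k$, every rule leaves a constant fraction of positions uncovered and misses a constant fraction of nearby pairs of substitutions, with constants independent of $k$. At density $(2+o(1))/k$, closed syncmers are known to miss nothing. Single substitutions are strictly cheaper to detect. For DNA, we construct a rule of density $(3/2+o(1))/k$ under which every isolated substitution changes the sketch, assuming no repeated $k$-mers or spurious matches. We also prove that density $(24/19-o(1))/k$ is necessary, even to detect almost all single substitutions in a random sequence. The constant between $24/19$ and $3/2$ remains open. Outside this gap and away from the thresholds, we obtain the optimal order of the corner-case probability for a random circular genome with at most one expected substitution.

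## 1 Introduction

Comparing two genomes through samples of their $k$-mers is much cheaper than aligning them. The samples are easiest to compare when the decision to keep a $k$-mer depends on that $k$-mer alone, since it is then the same in a genome, a read or a metagenome. FracMinHash [5] makes this decision by keeping the $k$-mers whose hash falls in the lowest fraction $s$ of its range. Syncmers [3] and universal hitting sets [9] are more structured rules of the same kind.

Rahman Hera, Pierce-Ward and Koslicki [10] derived confidence intervals for the mutation rate from FracMinHash sketches, in the mutation model of Blanca et al. [2]. In their Section 4 they identify a corner case where these intervals can fail: the sequences differ, but the sketches coincide. If $N_{\rm mut}$ of the $k$-mers are mutated, this happens with probability $(1-s)^{2N_{\rm mut}}$, which is positive for every $s<1$. Later work has treated repetitive sequences [12]. Here we ask how much of the corner case is due to random hashing, and how much is forced by the density.

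Some of the answer is known. Edgar's closed syncmers [3] cover every position at density about $2/k$. The counting of short circular words used by Kille et al. [6] shows that density $2/(k+1)$ is necessary to cover every position of every sequence. That argument uses periodic sequences, which are exponentially rare, so it leaves open whether density $1/k$ can cover almost all of a typical sequence. For random sequences, the benchmark of Shaw and Yu [11] and of Frith et al. [4] is the union bound. It says that density $d$ leaves a fraction at least $1-kd$ uncovered, and gives nothing once $d\ge 1/k$. General bounds on runs in sliding-window processes [1] decay with $k$. We know of no earlier density bounds for the weaker requirement that a mutation be visible in at least one of the two sequences.

In this paper we show that the threshold $2/k$ persists on random sequences, even when a vanishing failure probability is allowed. The same threshold governs the detection of two nearby substitutions. We then show that it does not govern single substitutions: a checksum lets us discard a quarter of a suitable family of DNA syncmers and still detect every one. We complement this construction with a lower bound within a factor $19/16$. Finally, we apply these results to the corner case of [10].

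**A note on naming.** The rules studied here are called *context-free* in [8] and *1-local* in [11]. We say that a substitution is *missed*, because "silent" already has a meaning in genetics.

## 2 Selection rules and their miss probabilities

We first define three failure probabilities. We then bound each on a short circular word, and transfer the bound to a random sequence. Proofs are in Appendix A.1.

### 2.1 Definitions and preliminaries

Fix the alphabet $\Sigma=\mathbb Z_\sigma$ with $\sigma\ge2$; for DNA, $\sigma=4$. A *rule* is a set $U\subseteq\Sigma^k$, and its *density* is $d=|U|/\sigma^k$. The sketch of a sequence is the set of its $k$-mers that lie in $U$. We write $a_+=\max(a,0)$.

Window $j$ of a sequence consists of positions $j,\dots,j+k-1$. It is *selected* if its content lies in $U$. A set of positions is *uncovered* if no selected window meets it. If $x'$ arises from $x$ by substitutions, these are *missed* if their positions are uncovered in both $x$ and $x'$.

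Missed substitutions always leave the sketch unchanged. The converse holds under the assumptions of [2, 10]: neither sequence repeats a $k$-mer, and no mutated $k$-mer of $x'$ occurs in $x$. In the same way, if the substituted positions are uncovered in $x$, then the sketch of $x$ is contained in that of $x'$, and the converse holds under these assumptions. Our lower bounds therefore need no assumption about repeats. Our upper bounds need one only when they are read as statements about sketches.

Let $x=(x_i)_{i\in\mathbb Z}$ have independent uniform letters. A random substitution adds a uniform nonzero element of $\Sigma$ to a letter. Define:

- $V(U)$, the probability that position $0$ is uncovered;
- $M_1(U)$, the probability that a random substitution at position $0$ is missed;
- $M_2(U)$, the probability that independent random substitutions at positions $0$ and $r$ are missed, where $r$ is uniform on $\{1,\dots,k\}$.

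For FracMinHash, when the $k$-mers involved are distinct, the first two probabilities are $(1-s)^k$ and $(1-s)^{2k}$.

The bounds of Theorems 1–3 are convex in $d$. By Jensen's inequality they also hold for a rule drawn at random independently of the sequence, with $d$ its expected density.

### 2.2 From circular words to random sequences

Let $1\le u\le t\le k$ be integers, and put

$$\ell=k+t,\qquad m_u=\left\lceil\frac{k+u-1}{t+1}\right\rceil,\qquad \delta_u=\frac{t-u+1}{\ell}\,(2-\ell d)_+ . \tag{1}$$

Let $z$ be a uniform circular word of length $\ell$, with positions read modulo $\ell$. Each of its $\ell$ windows is a uniform $k$-mer.

**Lemma 1.** *A fixed interval of $u$ positions is uncovered in $z$ with probability at least $\delta_u$.*

A random sequence almost never looks like $z$ repeated. The next lemma shows that we can nevertheless pass from $z$ to $x$, at a cost controlled by the ratio $k/t$.

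**Lemma 2.** *Let $J$ be an interval of $u$ positions, and let $e$ be a vector over $\Sigma$ supported in $J$, possibly zero. Then*

$$\Pr[J\text{ is uncovered in }x\text{ and }x+e]\ \ge\ \Pr[J\text{ is uncovered in }z\text{ and }z+e]^{\,m_u}.$$

*The same holds if $e$ is random and independent of $x$ and $z$.*

### 2.3 Uncovered positions and pairs of substitutions

**Theorem 1.** *For every rule of density $d$ and every integer $1\le t\le k$,*

$$V(U)\ \ge\ \left(\frac{t}{k+t}\,\bigl(2-(k+t)d\bigr)_+\right)^{\lceil k/(t+1)\rceil}.$$

*Proof.* Combine Lemmas 1 and 2 with $u=1$ and $e=0$. ∎

The choice $t=1$ recovers the known worst-case bound $d\ge2/(k+1)$ for $V=0$. Taking $t$ proportional to $k$ gives a bound that does not decay with $k$.

A substitution at an uncovered position may still create a selected $k$-mer. For two substitutions, this does not move the threshold.

**Theorem 2.** *For every rule of density $d$ and all integers $2\le u\le t\le k$,*

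$$M_2(U)\ \ge\ \frac{u}{2k}\left(\delta_u^2-\frac{\delta_u}{u}\right)_+^{m_u}.$$

### 2.4 Single substitutions

If no single substitution is missed, then in each context at least $\sigma-1$ of the $\sigma$ possible letters at a position must be covered. The union bound then gives $d\ge(1-1/\sigma)/k$, which is $3/(4k)$ for DNA. We improve this constant to

$$\kappa_\sigma=\frac{2\sigma(\sigma-1)}{\sigma^2+\sigma-1},\qquad \kappa_4=\frac{24}{19}.$$

**Theorem 3.** *For every rule of density $d$ and every integer $2\le t\le k$,*

$$M_1(U)\ \ge\ \left(\frac{2(t-1)}{3\sigma^4\ell}\left(1-\frac{\ell d}{\kappa_\sigma}\right)_+\right)^{m_1}.$$

*In particular, $M_1(U)=0$ requires $d\ge\kappa_\sigma/(k+2)$.*

The three theorems have a common asymptotic form.

**Corollary 1.** *There is a constant $C=C(\sigma)$ with the following property. Let $0<\varepsilon<1$, let $k$ be sufficiently large in terms of $\varepsilon$ and $\sigma$, and put $\eta=(\varepsilon/2)^{C/\varepsilon}$.*

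1. *If $kd\le2-\varepsilon$, then $V(U)\ge\eta$ and $M_2(U)\ge\eta$.*
2. *If $kd\le\kappa_\sigma-\varepsilon$, then $M_1(U)\ge\eta$.*

## 3 A sparser rule that detects every single substitution

### 3.1 Preliminaries

A closed syncmer is a $k$-mer whose best-scoring submer is its first or its last [3]. Every substitution changes the sum of the letters of a $k$-mer modulo $\sigma$. It is therefore tempting to discard the syncmers with one particular sum, in the hope that any substitution will bring them back.

With an ordinary hash as the score, this argument fails. A substitution can create or destroy the best submer, and the mutated window then need not be a syncmer. We use a score that no substitution can change by more than $1$. Additive scores of this general kind appear in Yu's comparison of minimizers with convolutional filters [13].

For large $k$, set

$$q=\lceil4\log_\sigma k\rceil,\qquad n=\bigl\lceil(k^2/\ln k)^{1/3}\bigr\rceil,\qquad w=k-nq .$$

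Let $g_0,\dots,g_{n-1}:\Sigma^q\to\{0,1\}$ be independent uniformly random functions, and let $c\in\Sigma$ be uniform and independent of them. A $k$-mer $y=y_0\cdots y_{k-1}$ has $w+1$ submers of length $nq$. We score each by cutting it into $n$ blocks:

$$Z_a(y)=\sum_{r=0}^{n-1}g_r\bigl(y_{a+rq}\cdots y_{a+rq+q-1}\bigr),\qquad 0\le a\le w .$$

The *margin* of $y$ is

$$\Delta(y)=\max\Bigl\{Z_0-\max_{a\ne0}Z_a,\ \ Z_w-\max_{a\ne w}Z_a\Bigr\}.$$

Define two rules:

$$U_0=\{y:\Delta(y)\ge0\},\qquad U_1=U_0\setminus\Bigl\{y:\Delta(y)\ge2\ \text{ and }\ \sum_i y_i=c\Bigr\}. \tag{2}$$

Thus $U_0$ is a family of closed syncmers. The rule $U_1$ applies the checksum only to those syncmers that remain syncmers after every substitution.

### 3.2 Guarantee and density

**Theorem 4.** *For every choice of $g_0,\dots,g_{n-1}$ and $c$, the rule $U_0$ covers every position of every bi-infinite sequence, and $U_1$ misses no single substitution in any such sequence. As $k\to\infty$, their expected densities are at most*

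$$\frac{2+O(\rho_k)}{k}\qquad\text{and}\qquad\frac{2(1-1/\sigma)+O(\rho_k)}{k}$$

*respectively, where $\rho_k=(\ln^2k/k)^{1/3}$. In particular, deterministic rules with these guarantees and density bounds exist.*

The guarantees use only the $k-1$ letters on each side of a position. They therefore hold on circular sequences, and on linear sequences away from the ends.

By Corollary 1, a rule as sparse as $U_1$ leaves a constant fraction of a random sequence uncovered. Yet changing any one of those uncovered letters, in any way, creates a selected $k$-mer.

## 4 Setting the density: likelihood of the corner cases

We now return to the simple mutation model. Let $S$ be a uniformly random circular sequence of length $L$. Let $S'$ arise from it by a random substitution at each position independently with probability $p$. For a rule $U$, define:

- $\Pi_{=}(U)$, the probability that $S'\ne S$ and the substitutions are missed;
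- $\Pi_{\subseteq}(U)$, the probability that $S'\ne S$ and all substituted positions are uncovered in $S$.

The first event is the corner case of [10] in which the sketches coincide. In the second, every sketched $k$-mer of $S$ is found in $S'$, so containment shows no sign of mutation. Let $\Pi^*_=(\lambda)$ and $\Pi^*_\subseteq(\lambda)$ be the minima of these probabilities over all rules of density at most $\lambda/k$.

**Theorem 5.** *For every $\sigma\ge2$ and $0<\varepsilon<1$ there are $k_0$ and $\gamma>0$ such that the following holds whenever $k\ge k_0$, $L\ge3k$ and $0<p\le1/L$.*

1. *If $\lambda\ge2+\varepsilon$, then $\Pi^*_=(\lambda)=\Pi^*_\subseteq(\lambda)=0$.*
2. *If $\lambda\le2-\varepsilon$, then $\gamma Lp\le\Pi^*_\subseteq(\lambda)\le Lp$.*
3. *If $2(1-1/\sigma)+\varepsilon\le\lambda\le2-\varepsilon$, then $\gamma Lkp^2\le\Pi^*_=(\lambda)\le Lkp^2$.*
4. *If $\lambda\le\kappa_\sigma-\varepsilon$, then $\gamma Lp\le\Pi^*_=(\lambda)\le Lp$.*

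For DNA, the best possible probability of the corner case of [10] is thus linear in $p$ below $24/(19k)$, quadratic between $3/(2k)$ and $2/k$, and zero above $2/k$. For FracMinHash it is linear in $p$ as $p\to0$, at every scale factor $s<1$.

## 5 Numerical values

The lower bounds apply at practical $k$-mer sizes. Table 1 evaluates them for DNA.

| | $k=21$ | $k=31$ | $k=51$ |
|---|---|---|---|
| Uncovered fraction $(1-s)^k$ for FracMinHash at $s=1/k$ | 0.359 | 0.362 | 0.364 |
| Union bound on $V$ at $d=1/k$ | 0 | 0 | 0 |
| Theorem 1 at $d=1/k$, with $t=(k-1)/2$ | 0.0285 | 0.0283 | 0.0281 |
| Density necessary for $M_1=0$ (Theorem 3) | 0.0549 | 0.0382 | 0.0238 |
| Density necessary for $V=0$ | 0.0909 | 0.0625 | 0.0384 |

*Table 1: Values computed from the formulas above. Lower bounds are rounded down.*

For example, one setting used in [10] is $k=21$ and $s=0.05$. No context-free rule of that density detects every single substitution. Theorem 4, in contrast, is asymptotic, and we do not claim that $U_1$ saves space at these values of $k$.

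## 6 Conclusions

The corner case in which a mutated sequence keeps its sketch can be removed by changing the selection rule, but only at density about $2/k$ or more. Below that threshold, failures occur at a rate independent of $k$ even on random sequences. Single substitutions are an exception, because the selected $k$-mer that reveals them may lie in either sequence.

Two quantitative questions remain. First, we have not determined the optimal constant for single substitutions. It lies between $\kappa_\sigma$ and $2(1-1/\sigma)$. Second, at density $(2-\varepsilon)/k$ and large $k$, the least uncovered fraction lies between $(\varepsilon/2)^{O(1/\varepsilon)}$ and $\varepsilon^2/4+o(1)$ (Appendix A.2). We also note that the lower bounds include rules on canonical $k$-mers, while our construction treats a single strand.

## A Appendix

### A.1 Theorems and proofs

Throughout, $N=N(z)$ is the number of selected windows of the circular word $z$, so $\mathrm E N=\ell d$.

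**Proof of Lemma 1.** Let $R$ count the uncovered intervals of length $u$ in $z$. If $N=0$, then $R=\ell\ge2t$. If $N=1$, the selected window omits an arc of $t$ positions, so $R=t-u+1$. Hence $R\ge(t-u+1)(2-N)$ for every $z$. Taking expectations and using rotational symmetry, each interval is uncovered with probability $\mathrm ER/\ell\ge\delta_u$. ∎

**Proof of Lemma 2.** We use the entropy argument familiar from counting homomorphisms of paths; see, for example, [7].

Let $\mathcal Z$ be the set of circular words $z$ such that $J$ is uncovered in both $z$ and $z+e$. Write $|\mathcal Z|=\delta\sigma^\ell$, assume $\delta>0$, and put $m=m_u$. Let $j_0$ be the first window that meets $J$, and define the intervals

$$B_g=\bigl[\,j_0+g(t+1),\ j_0+g(t+1)+\ell-1\,\bigr],\qquad 0\le g<m .$$

Each $B_g$ contains $t+1$ consecutive windows. Since $k+u-1\le m(t+1)$ windows meet $J$, each of them lies in some $B_g$. Each $B_g$ has exactly one position in every residue class modulo $\ell$, so a word on $B_g$ can be read as a circular word. Call a word on $B=\bigcup_gB_g$ *admissible* if its restriction to every $B_g$ belongs to $\mathcal Z$.

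Consecutive translates of $J$ by $\ell$ have $\ell-u\ge k$ positions between them. A window that meets $J$ therefore meets no other translate. If $x$ is admissible on $B$, such a window has the same contents in $x$ and $x+e$ as in $z$ and $z+e$, for some $z\in\mathcal Z$. It is thus selected in neither. It remains to show that at least $\delta^m\sigma^{|B|}$ words are admissible.

We build a random admissible word $X$. Choose its restriction to $B_0$ uniformly from $\mathcal Z$. For $g\ge1$, the overlap $O_g=B_{g-1}\cap B_g$ has $k-1$ positions. Draw the $t+1$ new letters of $B_g$ from the law of a uniform element of $\mathcal Z$, conditioned to agree with $X$ on $O_g$.

Suppose that $X$ is uniform on $\mathcal Z$ when restricted to $B_{g-1}$. Then its letters on $O_g$ have the corresponding marginal law, so its restriction to $B_g$ is uniform on $\mathcal Z$ as well. By induction, $X$ is always admissible.

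The entropy of the new letters, given all earlier ones, is

$$\log|\mathcal Z|-H(X_{O_g})\ \ge\ \log|\mathcal Z|-(k-1)\log\sigma\ =\ \log\delta+(t+1)\log\sigma .$$

The chain rule gives $H(X)\ge m\log\delta+|B|\log\sigma$. Entropy is at most the logarithm of the support size, so the required count follows. For random $e$, apply Jensen's inequality to $v\mapsto v^m$. ∎

**Proof of Theorem 2.** Fix an interval $J$ of length $u$, and let $F(z)$ indicate that $J$ is uncovered in $z$. By Lemma 1, $v=\mathrm EF\ge\delta_u$.

Let $P$ be the operator that averages a function over one random substitution at a uniform position of $J$. It is self-adjoint under the uniform measure and preserves expectations. Hence

$$\mathrm E[F\cdot P^2F]=\mathrm E[(PF)^2]\ge v^2 .$$

The two substitutions in $P^2$ use the same position with probability $1/u$, and that case contributes at most $v/u$. Let $e$ consist of random substitutions at two distinct uniform positions of $J$. Then

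$$\Pr[F(z)=F(z+e)=1]\ \ge\ (v^2-v/u)_+\ \ge\ (\delta_u^2-\delta_u/u)_+ ,$$

since $(v^2-v/u)_+$ is nondecreasing for $v\ge0$.

Let $\mu(r)$ be the probability that random substitutions at distance $r$ are missed in $x$. Lemma 2 gives

$$(\delta_u^2-\delta_u/u)_+^{m_u}\ \le\ \sum_{r=1}^{u-1}\frac{2(u-r)}{u(u-1)}\,\mu(r)\ \le\ \frac2u\sum_{r=1}^k\mu(r)\ =\ \frac{2k}{u}\,M_2(U).\qquad∎$$

**Proof of Theorem 3.** An *$i$-line* is a set of $\sigma$ circular words that agree outside position $i$. Call it *bad* if position $i$ is uncovered in at least two of its words. Let $\beta$ be the fraction of $i$-lines that are bad, which is the same for every $i$. On a uniform circular word, a random substitution at position $0$ is missed with probability at least $2\beta/(\sigma(\sigma-1))\ge2\beta/\sigma^2$. By Lemma 2 with $u=1$, it suffices to prove

$$\beta\ \ge\ \frac{t-1}{3\sigma^2\ell}\left(1-\frac{\ell d}{\kappa_\sigma}\right). \tag{3}$$

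*Step 1: distribute weight over the selected windows.* Let $I_j(z)$ indicate that window $j$ is selected. Let $K(z)$ be the number of words with $N\ge1$ on the $0$-line through $z$. If that line is not bad, then $K\ge\sigma-1\ge1$. Put $W_j=I_j/(NK)$, with $W_j=0$ when $I_j=0$. On every $0$-line with $K\ge1$, these weights sum to $1$ over all $j$ and all words of the line. Therefore

$$\sum_j\mathrm EW_j\ \ge\ \frac{1-\beta}{\sigma}. \tag{4}$$

*Step 2: bound the weight of one window.* For $i\ne0$, the *$(0,i)$-plane* through $z$ consists of the $\sigma^2$ words that agree with $z$ outside positions $0$ and $i$. Its rows are $i$-lines and its columns are $0$-lines. Let $D_i(z)$ indicate that at least one of these $2\sigma$ lines is bad. Then $\mathrm ED_i\le2\sigma\beta$.

Let $T_j$ be the set of positions other than $0$ that lie outside window $j$, so $|T_j|\ge t-1$. Fix $i\in T_j$. Both $I_j$ and $D_i$ are constant along $i$-lines. Consider a row on which $I_j=1$ and $D_i=0$.

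- A word of this row with $N=1$ has only window $j$ selected, so position $i$ is uncovered in it. Thus at most one word of the row has $N=1$, and the others have $N\ge2$.
- No column is bad, so every word of the row has $K\ge\sigma-1$.
- This row has no word with $N=0$, and each of the other $\sigma-1$ rows has at most one. Some column therefore has none, so some word of the row has $K=\sigma$.

By the rearrangement inequality, the sum of $W_j$ over the row is at most

$$\frac1{\sigma-1}+\frac{\sigma-2}{2(\sigma-1)}+\frac1{2\sigma}=\frac1{\kappa_\sigma}.$$

Since $\mathrm EI_j=d$, we obtain

$$\mathrm E[W_j(1-D_i)]\le\frac{d}{\sigma\kappa_\sigma}\qquad(i\in T_j). \tag{5}$$

*Step 3: sum over windows.* Average (5) over $i\in T_j$, and then sum over $j$. Since $\sum_jW_j\le1$ pointwise,

$$\sum_j\mathrm EW_j\ \le\ \frac{\ell d}{\sigma\kappa_\sigma}+\frac1{t-1}\,\mathrm E\Bigl[\sum_jW_j\sum_{i\ne0}D_i\Bigr]\ \le\ \frac{\ell d}{\sigma\kappa_\sigma}+\frac{2\sigma\ell\beta}{t-1}.$$

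Combining this with (4) gives

$$1-\frac{\ell d}{\kappa_\sigma}\ \le\ \beta\Bigl(1+\frac{2\sigma^2\ell}{t-1}\Bigr)\ \le\ \frac{3\sigma^2\ell}{t-1}\,\beta ,$$

which is (3). The last assertion of the theorem is the case $t=2$. ∎

**Proof of Corollary 1.** Take $t=\lfloor\varepsilon k/4\rfloor$ and $u=\lceil t/2\rceil$. If $kd\le a-\varepsilon$ with $a\in\{2,\kappa_\sigma\}$, then

$$\ell d\le(a-\varepsilon)(1+\varepsilon/4)\le a-\varepsilon/2 .$$

Also $m_1\le m_u\le4/\varepsilon+2\le6/\varepsilon$. For large $k$ we have

$$\frac{t-1}{\ell}\ge\frac{\varepsilon}{10},\qquad \delta_u\ge\frac{\varepsilon^2}{40},\qquad \frac1u\le\frac{\delta_u}{2},\qquad \frac{u}{2k}\ge\frac{\varepsilon}{20}.$$

In Theorems 1–3, each quantity raised to the power $m_1$ or $m_u$ is therefore at least $\varepsilon^4$ times a positive constant depending only on $\sigma$. The stated bound follows. ∎

**Proof of Theorem 4.**

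*Coverage.* This is the usual argument for closed syncmers [3]. The score of a submer depends only on its letters, so each starting position in the sequence has a well-defined score. Given a position $i$, choose a starting position $a$ of maximum score in $[i-w+1,\,i+w]$.

If $a\le i$, consider window $a$. It contains $i$, and its submers start in $[a,a+w]$, which lies within that range. Its first submer has maximum score, so $\Delta\ge0$. If $a>i$, window $a-w$ contains $i$, and its last submer has maximum score for the same reason.

*Single substitutions.* Let $x'$ differ from $x$ exactly at position $i$. Choose a window containing $i$ whose content $y$ in $x$ lies in $U_0$, and let $y'$ be its content in $x'$. If $y\in U_1$, we are done. Otherwise $\Delta(y)\ge2$ and $\sum_r y_r=c$.

The substitution changes at most one block of each submer. It thus changes each score by at most $1$, and the margin by at most $2$. Hence $\Delta(y')\ge0$. Also $\sum_r y'_r\ne c$, so $y'\in U_1$.

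*Density.* Two given $q$-mers at different positions of a uniform word agree with probability $\sigma^{-q}$, even if they overlap. So all but a fraction $k^2\sigma^{-q}\le k^{-2}$ of the $k$-mers have pairwise distinct $q$-mers. Fix such a $k$-mer. Over the choice of the functions $g_r$, its scores $Z_0,\dots,Z_w$ are independent $\mathrm{Binom}(n,1/2)$ variables.

Put $Y=\max_{a\ne0}Z_a$. By symmetry, $\Pr[Z_0>Y]\le1/(w+1)$, and so

$$\Pr[\Delta\ge2]\le\frac2{w+1}. \tag{6}$$

We next show that small margins are much rarer. Let $\tau=\sqrt{n\ln k}$ and $D=\lfloor n/(16\tau)\rfloor$. For large $k$ we have $1\le D\le\tau$. Hoeffding's inequality gives $\Pr[Z_0>n/2+\tau]\le e^{-2\tau^2/n}=k^{-2}$. For integers $b\ge0$ with $b+1\le n/2+2\tau$,

$$\frac{\Pr[Z_0=b+1]}{\Pr[Z_0=b]}=\frac{n-b}{b+1}\ \ge\ \frac{n/2-2\tau}{n/2+2\tau}\ \ge\ 1-\frac{8\tau}{n}.$$

Since $(1-8\tau/n)^D\ge1/2$, we have $\Pr[Z_0=b]\le2\Pr[Z_0=b+r]$ whenever $b\le n/2+\tau$ and $1\le r\le D$. As $Y$ is independent of $Z_0$, it follows that for $v\in\{0,1\}$,

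$$\Pr[Z_0-Y=v]\ \le\ k^{-2}+\frac2D\sum_{r=1}^D\Pr[Z_0-Y=v+r]\ \le\ k^{-2}+\frac{2}{D(w+1)} .$$

The same estimate holds at the other end of the $k$-mer. Therefore

$$\Pr[0\le\Delta\le1]\le4k^{-2}+\frac{8}{D(w+1)}. \tag{7}$$

A $k$-mer with $\Delta\ge2$ belongs to $U_1$ with probability $1-1/\sigma$ over the choice of $c$. By (6) and (7), the expected density of $U_1$ is at most

$$\frac{2(1-1/\sigma)}{w+1}+\frac8{D(w+1)}+5k^{-2}.$$

For $U_0$, the same bound holds without the factor $1-1/\sigma$. Finally, $nq/k=O(\rho_k)$ and $1/D=O(\rho_k)$. ∎

**Proof of Theorem 5.**

*Upper bounds.* Part 1 follows by using $U_0$. The bound $Lp$ in parts 2 and 4 is a bound on the probability that any substitution occurs.

For part 3, use $U_1$. A substitution with no other substitution within distance $k-1$ is detected, by Theorem 4. The corner case therefore requires two substitutions within distance $k-1$ of each other, which has probability at most $Lkp^2$.

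*Lower bounds.* Exactly one substitution occurs with probability $Lp(1-p)^{L-1}$. The $Lk$ pairs $\{i,i+r\}$ with $1\le r\le k$ are distinct, and each is the exact set of substituted positions with probability $p^2(1-p)^{L-2}$. In both cases the affected windows span at most $3k-1<L$ positions, so their letters are independent and uniform. Hence every rule satisfies

$$\Pi_\subseteq(U)\ge Lp(1-p)^{L-1}V(U)$$

and

$$\Pi_=(U)\ge Lp(1-p)^{L-1}M_1(U)+Lkp^2(1-p)^{L-2}M_2(U).$$

For $p\le1/L$ we have $(1-p)^{L-1}\ge1/3$. Corollary 1 now gives the lower bounds in parts 2–4 with $\gamma=\eta/3$. ∎

### A.2 An upper bound below the threshold

For completeness, we give a simple rule whose uncovered fraction tends to zero as its density approaches $2/k$.

Fix $0<\lambda<2$, and choose $\theta$ with $(1-\theta)^k=1-\lambda/2$. Take $q$ as in Section 3.1, and now put $w=k-q$. Hash the $q$-mers independently and uniformly to $[0,1]$. Select a $k$-mer if the least of its $w+1$ hashes is at most $\theta$ and occurs at one of its ends. The expected density is

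$$\frac2{w+1}\bigl(1-(1-\theta)^{w+1}\bigr)+O(k^{-2})=\frac{\lambda+o(1)}{k}.$$

By the coverage argument in Theorem 4, position $i$ is covered unless all $2w$ hashes starting in $[i-w+1,\,i+w]$ exceed $\theta$. The expected uncovered fraction of this randomized rule is therefore at most

$$(1-\theta)^{2w}+O(k^{-2})=(1-\lambda/2)^2+o(1).$$

For every $0<\lambda<2$, this limit is smaller than the corresponding value $e^{-\lambda}$ for FracMinHash.
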